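# The Flattest Penalties Compatible with the EDC Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** García, González-López and Gomez Sanchez estimate a partition Markov model by joining parts whose distance, in a metric derived from the efficient determination criterion (EDC), is below one. Their penalty is a weight $w_n$ times an arbitrary strictly increasing function $\gamma$ of the number of parameters. We determine how flat $\gamma$ can be, for chains of fixed order with positive transition probabilities and weights $w_n\to\infty$, $w_n=o(n)$. The probability that closest-pair merging returns a given overfitted partition has an exact exponent, given by a sphere packing problem. For $w_n=\ln\ln n$, we obtain a necessary and sufficient condition on $\gamma$ for strong consistency on all such chains with $K$ parts. It forces $\gamma(x)\ge\ln x-O(1)$, and if $K\ge2$ and $\gamma$ is concave, no order of merging avoids this bound. For independent uniform letters, consistency at every Markov order is possible with the best order of merging when $\gamma$ grows like the iterated logarithm $\log^*x$, and the critical constant is one. The results also correct the claim that $\ln\ln n$ is consistent for every $\gamma$.

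**Keywords:** partition Markov models; efficient determination criterion; law of the iterated logarithm; sphere packing

## 1. Introduction

This article studies the limits of the metric that García, González-López and Gomez Sanchez [1] derived from the efficient determination criterion (EDC) [2] in order to estimate partition Markov models [3]. Their penalty can be weakened through its dependence on the sample size and through its dependence on the number of parameters. Our purpose is to find how much weakening the metric tolerates. We first fix the notation and then review what is known.

Let $(X_t)$ be a Markov chain of order $o\ge1$, not necessarily minimal, on a finite alphabet $\Delta$. Put $d=|\Delta|-1\ge1$ and $\Omega=\Delta^o$. Throughout, all transition probabilities $P(a|s)$ are positive, and the chain is held fixed as the sample size $n$ grows. The stationary law on $\Omega$ is $\pi$.

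**Definition 1.** *The minimal partition $\mathcal P^*$ of $\Omega$ puts $s$ and $s'$ together when $P(\cdot|s)=P(\cdot|s')$. Its parts are called classes, and $K=|\mathcal P^*|$. A partition is good if it refines $\mathcal P^*$. Two distinct parts of a good partition are siblings if they lie in the same class. For a fixed alphabet, $\mathcal C_K$ denotes the family of chains, of all orders, with $K$ classes and $|\Omega|>K$.*

For $\Gamma\subseteq\Omega$, let $N_n(\Gamma,a)$ count the transitions from a state of $\Gamma$ to the letter $a$, and let $N_n(\Gamma)=\sum_aN_n(\Gamma,a)$. Set

$$\ell_n(\Gamma)=\sum_{a\in\Delta}N_n(\Gamma,a)\ln\frac{N_n(\Gamma,a)}{N_n(\Gamma)},\qquad L_n(\mathcal P)=\sum_{\Gamma\in\mathcal P}\ell_n(\Gamma),$$

where terms with a zero count vanish. The criterion is

$$\mathrm{EDC}(\mathcal P)=L_n(\mathcal P)-\gamma(d|\mathcal P|/\alpha)\,w_n,$$

with $\alpha>0$ and $\gamma$ strictly increasing. We always assume $w_n\to\infty$ and $w_n/n\to0$. The function $\gamma$ matters only through its increments

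$$c_k=\gamma(dk/\alpha)-\gamma(d(k-1)/\alpha),\qquad k\ge2.$$

Joining two disjoint sets of states lowers the log-likelihood by $G_n(\Gamma,\Gamma')=\ell_n(\Gamma)+\ell_n(\Gamma')-\ell_n(\Gamma\cup\Gamma')$. The EDC metric of [1] is

$$\delta_{\mathcal P}(\Gamma,\Gamma')=\frac{G_n(\Gamma,\Gamma')}{c_{|\mathcal P|}\,w_n},\qquad \Gamma,\Gamma'\in\mathcal P.$$

By Theorem 2 of [1], a merge increases the EDC exactly when $\delta_{\mathcal P}<1$. We study the procedures that iterate this test. No triangle inequality is used.

**Definition 2.** *A merging rule starts from the partition into single states and repeatedly joins two parts with $\delta_{\mathcal P}<1$, where $\mathcal P$ is the current partition, until no such pair remains. Its choices may depend on the whole sample. The agglomerative algorithm is the rule that always joins a closest pair, with ties broken arbitrarily. Its output is $\widehat{\mathcal P}_n$.*

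The closest-pair order is also that of the agglomerative information bottleneck [4]. An estimator is *strongly consistent* if it equals $\mathcal P^*$ eventually, almost surely. Its *error exponent* is the limit of $-w_n^{-1}\ln\mathrm{Prob}(\text{error})$.

The maximizer of the criterion over all partitions is strongly consistent for the BIC [3], and more generally when $w_n/\ln\ln n\to\infty$ [5]. A procedure based on convex clustering and the BIC is analyzed in [6]. In [1], consistency is asserted for $w_n=\ln\ln n$ and every $\gamma$. In order estimation, however, $\ln\ln n$ is known to be the scale at which constants matter [7–9]. Those results concern maximizers of a criterion. A merging rule faces an additional obstacle: it must pass through every cardinality between $|\Omega|$ and $K$, and it can stop at any of them. To our knowledge, the resulting restrictions on $\gamma$ have not been determined.

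Section 2 associates a packing energy with each good partition and shows that it decides how often the algorithm stops there (Theorem 1). This yields the exact condition on $\gamma$ (Theorem 2) and a lower bound for all merging rules (Corollary 1). Section 3 applies the theory to independent uniform letters, where sphere packing densities (Theorem 3) and the iterated logarithm (Theorem 4) appear. Section 4 contains the conclusions.

## 2. Packing Energy

Let $H$ be the space of families $z=(z_s)_{s\in\Omega}$ of vectors in $\mathbb R^d$, with norm $\|z\|^2=\sum_s\pi(s)|z_s|^2$. Write $z_\Gamma$ for the $\pi$-weighted mean of $z$ on $\Gamma$. Let $\Pi_{\mathcal P}$ be the orthogonal projection that replaces $z$ by its mean on each part of $\mathcal P$. For disjoint nonempty sets, put

$$Q_z(\Gamma,\Gamma')=\frac{|z_\Gamma-z_{\Gamma'}|^2}{1/\pi(\Gamma)+1/\pi(\Gamma')}.$$

This is Ward's merging cost [10]: joining $\Gamma$ and $\Gamma'$ lowers $\|\Pi_{\mathcal P}z\|^2$ by exactly $Q_z(\Gamma,\Gamma')$. As a function of $z$, the square root of $Q_z(\Gamma,\Gamma')$ is a seminorm bounded by $\|z\|$.

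**Definition 3.** *The packing energy of a good partition $\mathcal P$ is*

$$E(\mathcal P)=\min\Big\{\sum_{\Gamma\in\mathcal P}\pi(\Gamma)|x_\Gamma|^2:\ x_\Gamma\in\mathbb R^d,\ \ |x_\Gamma-x_{\Gamma'}|^2\ge\frac1{\pi(\Gamma)}+\frac1{\pi(\Gamma')}\ \text{ for all siblings}\Big\}.$$

For $\mathcal P\ne\mathcal P^*$, projection and homogeneity give

$$\|z\|^2\ge E(\mathcal P)\min_{\text{siblings}}Q_z(\Gamma,\Gamma'),\qquad z\in H.\tag{1}$$

With one class and equal masses, Definition 3 is the problem of packing equal spheres with least second moment [11,12]. The first item below is a weighted form of Blichfeldt's inequality [13].

**Proposition 1.** *Let $\mathcal P$ be a good partition with $K+r$ parts, $r\ge1$.*

*i. $E(\mathcal P)\ge r$, with equality if and only if every class contains at most $d+1$ parts.*

*ii. Suppose that only one class is split, into parts of masses $p_0,\dots,p_r$ with $p_{i-1}\ge\lambda^2p_i$ for some $\lambda>1$. Then $E(\mathcal P)\le r(\lambda^2+1)/(\lambda-1)^2$.*

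**Proof.** The pairwise formula for a weighted variance, applied in each class, reads

$$\|\Pi_{\mathcal P}z\|^2-\|\Pi_{\mathcal P^*}z\|^2=\sum_{\text{siblings}}b_{\Gamma\Gamma'}\,Q_z(\Gamma,\Gamma').\tag{2}$$

The sum is over unordered pairs, and $b_{\Gamma\Gamma'}$ is $\pi(\Gamma)+\pi(\Gamma')$ divided by the mass of their class. In a class with $m$ parts these coefficients add up to $m-1$. Hence $\sum b_{\Gamma\Gamma'}=r$ and $E(\mathcal P)\ge r$.

Equality holds exactly when all constraints can be tight together, since each class can be centered separately. In a class with masses $p_1,\dots,p_m$, tightness means that the points are isometric to $e_1/\sqrt{p_1},\dots,e_m/\sqrt{p_m}$, with $e_i$ orthonormal. This simplex has dimension $m-1$, which proves i.

For ii, put $a^2=(\lambda^2+1)/(\lambda-1)^2$. On a line, take $x_0=0$ and $x_i=a/\sqrt{p_i}$ for $i\ge1$, and put the other classes at the origin. For $i<j$,

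$$|x_j-x_i|^2\ge a^2(1-1/\lambda)^2/p_j=(1+\lambda^{-2})/p_j\ge1/p_i+1/p_j.$$

The energy of this configuration is $ra^2$. □

We next represent the sample as a point of $H$. Let $J_s$ be a linear isometry from $\{u\in\mathbb R^\Delta:\sum_au_a=0\}$, with squared norm $\sum_au_a^2/P(a|s)$, onto $\mathbb R^d$. Use the same isometry throughout each class. Define

$$Y_n(s)=\frac{J_s\big(N_n(s,\cdot)-N_n(s)P(\cdot|s)\big)}{\pi(s)},\qquad Z_n=\frac{Y_n}{\sqrt{2n}},\qquad \epsilon_n=\max_{s,a}\Big|\frac{N_n(s,a)}n-\pi(s)P(a|s)\Big|.$$

The following proposition collects the standard facts that we need.

**Proposition 2.** *There are positive constants $\epsilon_0,\kappa,C$, depending on the chain, with these properties.*

*i. Suppose $\epsilon_n\le\epsilon_0$. Disjoint nonempty subsets $S,S'$ of one class satisfy*

$$|G_n(S,S')-Q_{Z_n}(S,S')|\le C\epsilon_n\|Z_n\|^2.\tag{3}$$

*Nonempty subsets of two different classes satisfy $G_n\ge\kappa n$. If $\mathcal P$ is not good, then $L_n(\mathcal P)\le L_n(\mathcal P^*)-\kappa n$.*

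*ii. $\mathrm{Prob}(\epsilon_n>\eta)\le Ce^{-n\eta^2/C}$ for all $\eta>0$.*

*iii. $Z_n/\sqrt{w_n}$ satisfies the large deviation principle with speed $w_n$ and rate function $\|z\|^2$.*

*iv. On a suitable probability space there is a standard Brownian motion $W$ in $H$ with $Y_n=W(n)+O(n^{1/3})$ almost surely. Consequently, $Z_n/\sqrt{\ln\ln n}$ is almost surely bounded, and its limit points form the closed unit ball of $H$.*

**Proof.** Write $\hat p_S=N_n(S,\cdot)/N_n(S)$ and let $D$ denote relative entropy. Then

$$G_n(S,S')=N_n(S)D(\hat p_S\|\hat p_{S\cup S'})+N_n(S')D(\hat p_{S'}\|\hat p_{S\cup S'}).$$

For laws $p,p'$ within $O(\epsilon_n)$ of $P(\cdot|s)$, Taylor's formula gives $D(p\|p')=\frac12(1+O(\epsilon_n))|J_s(p-p')|^2$. For $S$ in the class of $s$, we also have $J_s(\hat p_S-P(\cdot|s))=(1+O(\epsilon_n))(Y_n)_S/n$. These estimates give (3). The other assertions of i follow from continuity and the strict concavity of entropy.

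Item ii is Hoeffding's inequality [14] for the finite, irreducible, aperiodic chain of words of length $o+1$.

The martingale $Y_n$ is an additive functional of that chain, and its asymptotic covariance per step is the identity of $H$. Perron–Frobenius theory gives, uniformly for small $\theta$,

$$\ln\mathbb E\,e^{\langle\theta,Y_n\rangle}=n\big(\|\theta\|^2/2+O(\|\theta\|^3)\big)+O(1).$$

The limiting scaled log-moment generating function of $Z_n/\sqrt{w_n}$ is therefore $\|\theta\|^2/4$. The Gärtner–Ellis theorem [15] gives iii.

The letters that follow successive visits to $s$ are i.i.d., and these sequences are independent for different $s$. A sum of $m$ bounded, centered i.i.d. vectors with identity covariance can be coupled with a standard Brownian motion with almost sure error $o(m^{1/4})$ [16]. Thus $\pi(s)Y_n(s)=W_s(N_n(s))+o(n^{1/4})$ for independent Brownian motions $W_s$ in $\mathbb R^d$. By ii, $N_n(s)=n\pi(s)+O(\sqrt{n\ln n})$, so replacing $N_n(s)$ by $n\pi(s)$ costs $O(n^{1/4}\ln n)$. Take $W(t)=(W_s(\pi(s)t)/\pi(s))_s$. The last assertion is Strassen's law [17]. □

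The next result gives conditions under which the algorithm returns a prescribed partition.

**Proposition 3.** *Let $\mathcal P\ne\mathcal P^*$ be good, $c=c_{|\mathcal P|}$ and $R>0$. There is $\eta>0$ such that, for all large $n$, we have $\widehat{\mathcal P}_n=\mathcal P$ whenever*

$$\epsilon_n\le\eta,\qquad\|Z_n\|^2\le Rw_n,\qquad\|Z_n-\Pi_{\mathcal P}Z_n\|^2\le\eta w_n,$$

*and $G_n\ge cw_n$ for all siblings of $\mathcal P$.*

**Proof.** Put $z=\Pi_{\mathcal P}Z_n/\sqrt{w_n}$ and $\zeta=C\eta R+2\sqrt{R\eta}$. By (3), $|G_n/w_n-Q_z|\le\zeta$ for disjoint subsets of a class.

Two subsets of the same part of $\mathcal P$ have $Q_z=0$, so $G_n\le\zeta w_n$. If $S\subseteq\Gamma$ and $S'\subseteq\Gamma'$ for siblings $\Gamma,\Gamma'$, then $Q_z(S,S')\ge\pi_{\min}Q_z(\Gamma,\Gamma')$, where $\pi_{\min}=\min_s\pi(s)$. In that case $G_n(S,S')\ge(\pi_{\min}(c-\zeta)-\zeta)w_n$. Across classes, $G_n\ge\kappa n$.

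Choose $\eta\le\epsilon_0$ so that $\zeta$ is smaller than both $\pi_{\min}(c-\zeta)-\zeta$ and $\min_{k\le|\Omega|}c_k$. While the current partition strictly refines $\mathcal P$, every closest pair lies inside a part of $\mathcal P$ and has distance below one. The algorithm therefore reaches $\mathcal P$, where it stops. □

We can now identify the exponent of each overfitted partition.

**Theorem 1.** *Let $\mathcal P\ne\mathcal P^*$ be good, and put $I(\mathcal P)=c_{|\mathcal P|}E(\mathcal P)$.*

*i. $\mathrm{Prob}(\widehat{\mathcal P}_n=\mathcal P)=\exp\{-(I(\mathcal P)+o(1))w_n\}$.*

*ii. Let $w_n=\ln\ln n$. Almost surely, $\widehat{\mathcal P}_n=\mathcal P$ holds finitely often if $I(\mathcal P)>1$, and infinitely often if $I(\mathcal P)<1$.*

*iii. The upper bound in i and the first assertion of ii hold for every merging rule. The probability that a rule returns a partition that is not good is exponentially small in $n$.*

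**Proof.** Write $c=c_{|\mathcal P|}$ and $E=E(\mathcal P)$. If $\epsilon_n\le\epsilon_0$ and $n$ is large, no rule can join subsets of different classes. If a rule then stops at $\mathcal P$, all siblings have $G_n\ge cw_n$, and (1) and (3) give

$$\|Z_n\|^2\ge\frac{cE\,w_n}{1+CE\epsilon_n}.$$

Items ii–iv of Proposition 2 now prove iii.

Conversely, view a minimizer in Definition 3 as a vector $x\in H$ that is constant on the parts. Fix $c'>c$. The vector $z=\sqrt{c'}\,x$ satisfies $\Pi_{\mathcal P}z=z$ and $\|z\|^2=c'E$, and $Q_z\ge c'$ for all siblings. By (3), Proposition 3 applies whenever $\epsilon_n$ is small and $Z_n/\sqrt{w_n}$ lies in a sufficiently small open ball around $z$.

This event has probability at least $\exp\{-(c'E+o(1))w_n\}$. If $w_n=\ln\ln n$ and $c'E<1$, it occurs infinitely often almost surely. Letting $c'\downarrow c$ completes the proof. □

A necessary and sufficient condition on $\gamma$ also requires the case $I(\mathcal P)=1$, for the partitions that attain equality in Proposition 1. We follow the pattern of the Kolmogorov–Erdős test [18].

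**Proposition 4.** *Let $\mathcal P$ split class $j$ into $r_j+1$ parts, where $0\le r_j\le d$ and $r=\sum_jr_j\ge1$. Suppose $w_n=\ln\ln n$ and $c_{K+r}=1/r$, and put*

$$\beta=\tfrac12\sum_jr_j(d-1-r_j).$$

*Almost surely, $\widehat{\mathcal P}_n=\mathcal P$ holds infinitely often if $\beta\ge-2$, and finitely often if $\beta<-2$.*

**Proof.** Let $U(t)=e^{-t/2}W(e^t)$, a stationary Ornstein–Uhlenbeck process, and let $V=(\Pi_{\mathcal P}-\Pi_{\mathcal P^*})U$. Let $T(t)$ be the vector of the numbers $Q_{V(t)}(\Gamma,\Gamma')/2$, indexed by pairs of siblings. By Proposition 2, the corresponding vector of costs $G_n$ equals $T(\ln n)+o(1)$ almost surely. At time $t=\ln n$, the threshold is $\lambda(t)=(\ln t)/r$.

*The law at one time.* In orthonormal coordinates, the component of $V(t)$ in class $j$ is an $r_j\times d$ standard Gaussian matrix. Its Gram matrix $S_j$ has the Wishart density, proportional to $(\det S_j)^{(d-1-r_j)/2}e^{-\mathrm{tr}S_j/2}$. Squared distances are linear in the Gram matrix of a centered configuration, and they determine it. Both have $r_j(r_j+1)/2$ coordinates, so $(S_j)_j\mapsto T$ is a linear bijection.

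By (2), $\langle b,T\rangle=\|V\|^2/2$. Hence $T$ has a density $f(\tau)e^{-\langle b,\tau\rangle}$, with $f$ homogeneous of degree $\beta$. The simplices in Proposition 1 are nondegenerate, so $f$ is positive and continuous near $\mathbf 1=(1,\dots,1)$. Reading inequalities coordinatewise, as $\lambda\to\infty$,

$$\mathrm{Prob}\big((\lambda+1)\mathbf 1\le T\le(\lambda+2)\mathbf 1\big)\asymp\mathrm{Prob}(T\ge\lambda\mathbf 1)\asymp\lambda^\beta e^{-r\lambda}.\tag{4}$$

For the upper bound, the region $\langle b,T\rangle>r\lambda+\sqrt\lambda$ is negligible by the chi-square tail estimate. On the rest of $\{T\ge\lambda\mathbf 1\}$, we have $T/\lambda\to\mathbf 1$ uniformly.

*The case $\beta<-2$.* For a large integer $m$, put $\lambda=\lambda(m)$. Let $\sigma$ be the first time $t\ge m$ with $T(t)\ge(\lambda-1)\mathbf 1$. By the strong Markov property,

$$V(\sigma+v)=e^{-v/2}\big(V(\sigma)+W'(e^v-1)\big),$$

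with $W'$ an independent Brownian motion. With probability bounded away from zero, $\|W'(e^v-1)\|\le\lambda^{-1/2}$ for all $v\le1/\lambda$. The seminorm property then gives $T\ge(\lambda-4)\mathbf 1$ throughout $[\sigma,\sigma+1/\lambda]$. Comparison with the expected time spent in that set during $[m,m+2]$ yields

$$\mathrm{Prob}(\sigma\le m+1)=O\big(\lambda\,\mathrm{Prob}(T\ge(\lambda-4)\mathbf 1)\big)=O\big((\ln m)^{\beta+1}/m\big).$$

These bounds are summable, so the algorithm stops at $\mathcal P$ only finitely often.

*The case $\beta\ge-2$.* For large $i$, let $n_i=\lceil e^{i/\ln i}\rceil$, $t_i=\ln n_i$ and $R_i=\sqrt{2\ln t_i}$. Then $t_{i+1}-t_i\asymp R_i^{-2}$. Let $F_i$ be the first event in (4), at time $t_i$ and level $\lambda(t_i)$. We have $\mathrm{Prob}(F_i)\asymp(\ln i)^{\beta+1}/i$, which is not summable. On $F_i$,

$$R_i\le\|V(t_i)\|\le R_i+2r/R_i.$$

For $l>i$, put $v=t_l-t_i$ and $\rho=e^{-v/2}$. Then $V(t_l)=\rho V(t_i)+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard Gaussian and independent of $V(t_i)$.

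There are $O(R_i^3)$ indices $l$ with $v\le R_i$, and for them $v\asymp(l-i)/R_i^2$. On $F_i\cap F_l$ we have $\sqrt{1-\rho^2}\|\xi\|\ge(1-\rho)R_i-2r/R_i$. Consequently, for a constant $C'$,

$$\mathrm{Prob}(F_l\mid F_i)\le C'\exp\{-\min(l-i,R_i^2)/C'\}.$$

The sum over these $l$ is bounded uniformly in $i$.

If $v>R_i$, then $R_l^2\le R_i^2+2v\le3v^2$, so $\rho R_l^2$ is bounded. On $F_i\cap F_l$, the joint Gaussian density is then at most a constant times the product of its marginals. Thus $\mathrm{Prob}(F_i\cap F_l)\le C'\mathrm{Prob}(F_i)\mathrm{Prob}(F_l)$.

The second moment of $\sum_{i\le m}1_{F_i}$ is therefore at most a constant times its squared mean. By the Kochen–Stone lemma [19], infinitely many $F_i$ occur with positive probability. This probability is one, since the tail field of Brownian motion is trivial.

For large $i$, on $F_i$, all siblings have $G_{n_i}>w_{n_i}/r$. The stationary process $U-V$ is independent of $V$. Along the successive indices at which $F_i$ occurs, $\|(U-V)(t_i)\|^2/\ln t_i$ therefore tends to zero in probability, and hence almost surely along a subsequence. Along that subsequence Proposition 3 applies with $R=2$. □

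The main result of this section compares the algorithm with the maximizer of the EDC over all partitions. The constant in item i is the analogue of the Hannan–Quinn constant [7] and is included for comparison.

**Theorem 2.** *Fix $\Delta$, $\gamma$, $\alpha$ and $K\ge1$, and put $r^*=K(d-1)+\min\{K,\lfloor4/d\rfloor\}$.*

*i. On every chain in $\mathcal C_K$, the EDC maximizer has error exponent $c_{K+1}$. For $w_n=\ln\ln n$, it is strongly consistent if and only if $c_{K+1}>1$.*

*ii. The infimum over $\mathcal C_K$ of the error exponent of $\widehat{\mathcal P}_n$ is*

$$I_K=\inf_{r\ge1}\,r\,c_{K+r}.$$

*iii. For $w_n=\ln\ln n$, the estimator $\widehat{\mathcal P}_n$ is strongly consistent on every chain in $\mathcal C_K$ if and only if*

$$c_{K+r}>\frac1r\quad\text{for }1\le r\le r^*,\qquad c_{K+r}\ge\frac1r\quad\text{for }r>r^*.\tag{5}$$

**Proof.** For i, Proposition 2 excludes the partitions that are not good, outside an event of exponentially small probability. For good $\mathcal P\ne\mathcal P^*$, summing (3) along a sequence of merges gives

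$$L_n(\mathcal P)-L_n(\mathcal P^*)\le(1+O(\epsilon_n))\|Z_n\|^2,$$

while the additional penalty is at least $c_{K+1}w_n$. Proposition 2 gives the upper bound on the error probability, and consistency when $c_{K+1}>1$.

Conversely, a partition that splits one class in two has energy one, and it beats $\mathcal P^*$ when $G_n>c_{K+1}w_n$. The events constructed in Theorem 1 give the matching probability bound. The events $F_i$ of Proposition 4, with $r=1$ and $\beta=(d-2)/2$, show that $G_n>\ln\ln n$ infinitely often. This proves i.

For ii, Theorem 1 shows that the exponent on a given chain is the minimum of $I(\mathcal P)$ over good $\mathcal P\ne\mathcal P^*$. By Proposition 1, it is at least $I_K$.

To approach this bound, fix $r$ and an order $o\ge r$ with $|\Omega|\ge K+r$. Name two letters $0$ and $1$, and put the states $s_i=1^i0^{o-i}$, $0\le i\le r$, in class 1. If $K\ge2$, distribute all other states among the classes $2,\dots,K$, leaving none empty. If $K=1$, they also belong to class 1. In class $j$, give probability $j\varepsilon$ to each letter other than $0$.

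From any state, the next $o$ letters spell $s_i$ with probability of order $\varepsilon^i$. Hence $\pi(s_i)\asymp\varepsilon^i$ as $\varepsilon\to0$. Let $\mathcal P_r$ be obtained from $\mathcal P^*$ by detaching $s_1,\dots,s_r$ as single states. Proposition 1 gives $E(\mathcal P_r)\to r$, which proves ii.

For iii, the same chains and Theorem 1 show that $rc_{K+r}\ge1$ is necessary for every $r$. Assume these inequalities. By Theorem 1 and Proposition 1, a wrong partition can recur only if $rc_{K+r}=1$ and all $r_j\le d$. By Proposition 4, it then recurs exactly when $2\beta\ge-4$. Every such vector $(r_j)$ is realized in some chain of $\mathcal C_K$, so it remains to find the possible sums $r$.

If $r\le K(d-1)$, we can take all $r_j\le d-1$, and then $\beta\ge0$. Otherwise $r=K(d-1)+u$ with $1\le u\le K$. Every integer $x$ satisfies $x(d-1-x)\le d(d-1-x)$, so $2\beta\le-du$. Equality holds when $u$ of the $r_j$ equal $d$ and the others equal $d-1$. Thus $2\beta\ge-4$ is possible exactly when $r\le r^*$. □

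For concave $\gamma$ and at least two classes, changing the order of the merges cannot improve the bound $I_K$.

**Corollary 1.** *Let $K\ge2$ and let $\gamma$ be concave. For every $I>I_K$, there is a chain in $\mathcal C_K$ on which every merging rule errs with probability at least $e^{-Iw_n}$ for all large $n$. If $I_K<1$ and $w_n=\ln\ln n$, there is a chain in $\mathcal C_K$ on which every merging rule errs infinitely often, almost surely.*

**Proof.** Use the chains above, in which class 1 is $\{s_0,\dots,s_r\}$. Suppose that $\widehat{\mathcal P}_n=\mathcal P_r$, that $\epsilon_n\le\epsilon_0$, and that $n$ is large. No rule can merge across classes. The first merge inside class 1 would thus occur with $k\ge K+r$ parts present. Its cost would be at least $c_{K+r}w_n$, and $c_{K+r}\ge c_k$ by concavity, so it is not allowed. Hence every rule errs on this event, and Theorem 1 applies. □

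**Remark 1.** The logarithm is the borderline shape. Summing the inequalities $c_{K+r}\ge I_K/r$ gives $\gamma(x)\ge I_K\ln x-O(1)$. Thus (5) forces $\gamma(x)\ge\ln x-O(1)$, and $\gamma(x)=o(\ln x)$ implies $I_K=0$. For $\gamma(x)=A\ln x$, Bernoulli's inequality gives

$$rc_{K+r}\ge A\ln\Big(1+\frac r{K+r-1}\Big)\ge A\ln\Big(1+\frac1K\Big)=c_{K+1}.$$

With this $\gamma$, the algorithm has the same error exponent as the maximizer on every chain in every $\mathcal C_K$.

**Remark 2.** Theorem 1 and Corollary 1 of [1] need a condition on $\gamma$. With two letters, $\alpha=2$ and $\gamma$ the identity, $c_k=1/2$, and the maximizer with $w_n=\ln\ln n$ is not strongly consistent on any chain in $\mathcal C_K$. The difficulty lies in Proposition 1 of [1]. It allows an arbitrarily small constant, whereas the law of the iterated logarithm requires at least $2P(a|\Gamma)(1-P(a|\Gamma))$. The DNA analysis in [1] has $c_k=3/2$, which satisfies (5) for every $K$.

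## 3. Application

We now take independent letters, uniform on $\Delta$, and fit them at order $o$. There are $M=|\Delta|^o$ states and one class, so every partition is good. Let $E_M(k)$ be the least energy of a partition with $k$ parts. By Theorem 1, the algorithm with $w_n=\ln\ln n$ is strongly consistent if $c_k>1/E_M(k)$ for all $2\le k\le M$. It is not strongly consistent if $c_k<1/E_M(k)$ for some such $k$.

Let $\theta_d$ be the greatest density of a packing of equal balls in $\mathbb R^d$.

**Theorem 3.** *For independent uniform letters, the following hold.*

*i. Uniformly for $2\le k\le M$, with constants depending only on $d$,*

$$E_M(k)\asymp k\Big(1+\frac k{\ln(eM/k)}\Big)^{2/d}.$$

*ii. As $M\to\infty$,*

$$E_M(M)\sim\frac d{2(d+2)}\,\theta_d^{-2/d}M^{1+2/d}.$$

**Proof.** After rescaling, we minimize $E=\sum_im_i|x_i|^2$ subject to $|x_i-x_l|^2\ge1/m_i+1/m_l$, where the part sizes $m_1,\dots,m_k$ add up to $M$.

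For the lower bound in i, put $u=4E/k$, which is at least 2 by Proposition 1. At least $k/2$ indices satisfy both $m_i|x_i|^2\le u$ and $m_i\le4M/k$. Among them, those with $2^j\le m_i<2^{j+1}$ have mutual distances at least $2^{-j/2}$ and lie in a ball of radius $2^{-j/2}\sqrt u$. By volume, there are at most $(1+2\sqrt u)^d$ of them. At most $3\ln(eM/k)$ values of $j$ occur, and the lower bound follows.

For the upper bound, put $J=1+\lfloor\log_4(M/k)\rfloor$ and $m=\lceil(k-1)/J\rceil$. Choose $y_1,\dots,y_m$ with mutual distances at least $\sqrt2$ and norms in $[\rho,3\rho/2]$, where $6\le\rho=O(m^{1/d})$. For $k-1$ of the pairs $(i,j)$ with $0\le j<J$, place a part of size $4^j$ at $2^{-j}y_i$. Place the remaining part, of size at least $M/k$, at the origin. A point of level $j$ is at distance at least $2^{-j}\rho/4$ from all higher levels and from the origin, so all constraints hold. The energy is $O(km^{2/d})$.

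In ii, all $m_i$ equal one. We use two standard properties of $\theta_d$ [20]. First, a ball of radius $R\to\infty$ contains at most $(1+o(1))\theta_d(\sqrt2R)^d$ points with mutual distances at least $\sqrt2$. The $i$th closest point to the origin therefore has squared norm at least $(1-o(1))(i/\theta_d)^{2/d}/2$, and summing gives the lower bound. Second, periodic packings have densities arbitrarily close to $\theta_d$. Taking their $M$ centers closest to the origin gives the upper bound. □

Item ii concerns every merging rule, because the event that no first merge is allowed does not depend on the rule. Table 1 lists the resulting constants for the alphabets whose packing density is given in [20–23].

**Table 1.** Energy of the partition into single states. With $w_n=\ln\ln n$, its reciprocal is the critical value of $c_M$ for a first merge to be eventually possible.

| Letters | $\theta_d$ | Asymptotic value of $E_M(M)$ |
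|---|---|---|
| 2 | $1$ | $M^3/6$ |
| 3 | $\pi/\sqrt{12}$ | $\frac{\sqrt3}{2\pi}M^2$ |
| 4 (DNA) | $\pi/\sqrt{18}$ | $\frac3{10}(18/\pi^2)^{1/3}M^{5/3}$ |
| 9 | $\pi^4/384$ | $\frac2{5\pi}384^{1/4}M^{5/4}$ |
| 25 | $\pi^{12}/12!$ | $\frac6{13\pi}(12!)^{1/12}M^{13/12}$ |

Corollary 1 does not cover $K=1$, and for uniform letters a better order of merging does help. Let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most one. Define $h(x)=1/x$ on $[1,e]$ and $h(x)=h(\ln x)/x$ for $x>e$. This function is continuous and decreasing, and

$$\int_x^{e^x}h(t)\,dt=1,\qquad\sum_{k\le x}h(k)=\log^*x+O(1),\qquad xh(x)\to0.\tag{6}$$

Away from the break points, $\phi(x)=-xh'(x)/h(x)$ satisfies $\phi(x)=1+\phi(\ln x)/\ln x$ for $x>e$. By induction $1\le\phi\le2$, and hence $\phi(x)\to1$. Thus $h$ is regularly varying with index $-1$.

**Proposition 5.** *For every $A>1$ there is $k_0$, depending only on $A$ and $d$, with the following property. If $\pi$ is uniform and $\|z\|\le1$, the single states can be merged, pair by pair, into at most $k_0$ parts, so that the merge made with $k$ parts present has $Q_z\le Ah(k)$.*

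**Proof.** Put $a=A^{1/5}$ and choose $R\ge3$ with $(1+2/R)^2\le a$. A small $\eta>0$, depending only on $a$ and $d$, is fixed at the end. All estimates are uniform in $M$ and $z$. The *load* of a set of states is the sum of $|z_s|^2/M$ over that set, so the total load is at most one.

*Blocks.* Divide each shell $2^j<|x|\le2^{j+1}$ into at most $C_\eta$ cells of diameter at most $\eta2^j$. List the states with $|z_s|>R$ cell by cell, outer shells first. Cut the list into blocks $B_1,B_2,\dots$, ending $B_l$ as soon as its load reaches $ah(l)$ or the current cell is exhausted.

We claim that, for $l$ at least some $l_0$, each state in $B_l$ has load at most $l^{-2}$. Otherwise, since all $|z_s|\le\sqrt M$, the first $l$ blocks meet at most $\log_2l+2$ shells. At most $m=\lceil C_\eta(\log_2l+2)\rceil$ of them fall short of their targets. Their total load is thus at least $a\sum_{m<j\le l}h(j)$. By (6), this tends to $a>1$, a contradiction. After increasing $l_0$,

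$$\mathrm{load}(B_l)\le ah(l)+l^{-2}\le a^2h(l),\qquad l\ge l_0.\tag{7}$$

*Merges.* Call a part $\Gamma$ *inner* if $|z_\Gamma|\le R$. We maintain the property that every part is inner or is contained in a block. It holds initially. Suppose that $k$ parts remain, with $k$ large, and that no merge of cost at most $Ah(k)$ preserves the property. We will count fewer than $k$ parts.

Parts with $|z_\Gamma|>2$ have total mass at most $1/4$. Some part $\Gamma_0$ therefore has $|z_{\Gamma_0}|\le2$ and mass at least $1/(2k)$. Suppose that a part $S$ is not inner and lies in $B_l$ with $l\ge k/a$. By (7) and regular variation,

$$\pi(S)|z_S|^2\le a^4h(k)\le1/k.$$

Joining $S$ to $\Gamma_0$ costs at most $\pi(S)(|z_S|+2)^2\le Ah(k)$. The new mean has norm at most $2+2k\pi(S)|z_S|\le2+2/R\le R$, so the new part is inner. Hence no such $S$ exists.

Next, consider $m\ge2$ parts of total mass at most $\mu$, with means in a set of diameter $\rho$. Some two of them have $Q_z\le C_d\,\mu\rho^2m^{-1-2/d}$. Indeed, more than half have mass at most $2\mu/m$, and two of those have means within $O(\rho m^{-1/d})$. Therefore, if all their merges cost more than $Ah(k)$,

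$$m\le1+\big(C_d\,\mu\rho^2/h(k)\big)^{d/(d+2)}.\tag{8}$$

Merging two inner parts preserves our property, so (8) shows that there are $o(k)$ inner parts. Merging inside a block also preserves it, and there $\mu\rho^2\le\eta^2\,\mathrm{load}(B_l)$. The blocks with $l<l_0$ thus contain $o(k)$ parts. For the other blocks with $l<k/a$, use (7), (8) and Karamata's estimate

$$\sum_{l\le k}\big(h(l)/h(k)\big)^{d/(d+2)}\sim\frac{d+2}2\,k.$$

In total there are at most $k/a+C'\eta^{2d/(d+2)}k+o(k)$ parts, where $C'$ depends only on $a$ and $d$. For small $\eta$ and large $k$, this is less than $k$. □

This construction is optimal up to the factor $A$.

**Theorem 4.** *Let the letters be independent and uniform, and let $w_n=\ln\ln n$.*

*i. If some merging rule is strongly consistent at every order $o$, then $\gamma(x)\ge\log^*x-O(1)$ as $x\to\infty$.*

*ii. For every $A>1$, there are a concave, strictly increasing $\gamma$ with $\gamma(x)=A\log^*x+O(1)$ and a merging rule that is strongly consistent at every order $o$.*

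**Proof.** For i, write $g(k)=\gamma(dk/\alpha)$. For $M\ge4$, put $J=\lfloor\log_4M\rfloor$ and choose disjoint sets $T_0,\dots,T_{J-1}$ of states with $|T_j|=4^j$. On $T_j$, let $z_s$ be $\sqrt{M/(J4^j)}$ times a fixed unit vector, and let $z_s=0$ elsewhere. Then $\|z\|=1$. Every nonempty set $\Gamma$ satisfies

$$\sqrt{\pi(\Gamma)}\,|z_\Gamma|\le\frac1{\sqrt J}\sum_j\min\Big\{\frac{2^j}{\sqrt{|\Gamma|}},\frac{\sqrt{|\Gamma|}}{2^j}\Big\}\le\frac4{\sqrt J}.$$

Hence $\|\Pi_{\mathcal P}z\|^2\le16|\mathcal P|/J$ for every partition.

Almost surely, $Z_n/\sqrt{w_n}\to z$ along a subsequence. Along a further subsequence, a consistent rule reaches one part by the same sequence of merges. By (3), its merge with $l$ parts present has $Q_z\le c_l$. Summing over $k<l\le M$ gives

$$g(M)-g(k)\ge1-16k/J.\tag{9}$$

Starting from a large integer $M_0$, define $M_{j+1}=|\Delta|^{M_j^2}$. Apply (9) with $k=M_j$ and $M=M_{j+1}$. The error terms are $O(1/M_j)$ and are summable, so $g(M_j)\ge j-O(1)$. Also $\ln(M_{j+1}^3)\le M_j^3$, so $\log^*M_j\le j+O(1)$. Monotonicity of $\gamma$ gives i.

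For ii, apply Proposition 5 with some $A'\in(1,A)$, and enlarge $k_0$ so that $Ah(k_0)\le2$. Let $\gamma$ be piecewise linear, with $c_k=2$ for $k\le k_0$ and $c_k=Ah(k)$ for $k>k_0$. It is concave and has the stated growth by (6). Let the rule choose, among all permitted sequences of merges, one that ends with the fewest parts.

Fix $o$ and write $Z_n=\|Z_n\|z$ with $\|z\|\le1$. Merge as in Proposition 5, and then arbitrarily until one part remains. By (3), each cost is at most $(Q_z+C\epsilon_n)\|Z_n\|^2$. Here $Q_z\le A'h(k)$ for $k>k_0$, and $Q_z\le1$ always. Almost surely, $\epsilon_n\to0$ and $\limsup\|Z_n\|^2/w_n=1$. Only finitely many values of $k$ occur, so all these merges are eventually permitted, and the rule returns $\mathcal P^*$. □

## 4. Conclusions

For chains of fixed order with positive transition probabilities, the error exponent of the EDC maximizer depends on one increment of $\gamma$, whereas a procedure based on the metric is constrained by all later increments as well. Theorem 1 measures each constraint by a packing energy. Theorem 2 turns these constraints into a complete description of the functions $\gamma$ for which the agglomerative algorithm with weight $\ln\ln n$ is strongly consistent on $\mathcal C_K$. The limit is logarithmic growth. By Corollary 1, this limit applies to every merging rule when $K\ge2$ and $\gamma$ is concave. For independent uniform letters, Theorem 4 shows that the best order of merging lowers it to $\log^*x$, and no further.

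Some questions remain open. We have not decided the case $I(\mathcal P)=1$ when a class contains more than $d+1$ parts, which Theorem 2 does not require. Theorem 3 identifies the leading constant only for $k=M$. Theorem 4 is proved only for uniform letters, and we make no claim about the running time of its rule.
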